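# Discrete Optimization via Simulation with Markov Common Random Numbers: Instance-Wise Complexity and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting a solution within $\delta$ of the best of $n$, with probability at least $1-\alpha$, when the simulation may use common random numbers. Suppose the noise is a Gaussian Markov random field whose known precision matrix has nonpositive off-diagonal entries and nonnegative row sums. To each objective function $y$ we attach the cost $T(y)$ of a cheapest electrical network. Every valid procedure, even one tuned to $y$, needs at least $T(y)\log(1/(4\alpha))$ expected runs at $y$. We construct one multiresolution procedure that needs $O((T(y)+n)\log(K/\alpha))$ expected runs at every $y$. The constant is universal, and $K$ is logarithmic in the ratio of the noise level to $\delta$. The procedure is therefore optimal up to a constant on every instance with $T(y)\ge n$, provided $\alpha\le\min\{1/8,1/K\}$. The upper bound requires only known bounds on the variances of differences that form a metric. If the noise metric is doubling and $y$ has a known Lipschitz constant in it, analogous bounds hold with $K$ in place of $n$ and with constants depending on these two assumptions. Our results count simulation runs; we do not claim polynomial computing time.

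## 1 Introduction

In discrete optimization via simulation (DOvS), an analyst chooses among finitely many solutions whose performance can only be estimated. Ranking and selection (R&S) attaches a statistical guarantee to the choice. When the feasible region is large, the basic question is how much simulation that guarantee requires on the problem at hand.

Salemi et al. [2015] sought R&S-like inference at large scale by exploiting spatial structure. They modeled the objective function as a Gaussian Markov random field (GMRF) and searched at the level of both regions and solutions. They proved asymptotic convergence, but their finite-effort inference rests on the model for the objective. They also set aside common random numbers (CRN), which in general destroy the sparsity of their precision matrix. We place the Markov structure on the CRN noise instead, and determine what a frequentist guarantee then costs for each objective function.

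For independent sampling the answer is well understood. Median elimination avoids the factor $\log n$ that comes from a union bound [Even-Dar et al., 2006], as do knockout tournaments [Zhong and Hong, 2022]. Karnin et al. [2013] and Jamieson et al. [2014] attain the sum of inverse squared optimality gaps up to an iterated logarithm.

Less is known under CRN, although R&S has long used it [Nelson and Matejcik, 1995, Kim and Nelson, 2001, Fu et al., 2007]. The closest work is Saad et al. [2023], who allow an unknown covariance matrix. Up to a logarithmic factor, their cost adds up the cheapest comparison of each solution with a better one, and they leave sharp lower bounds for general covariances open. Section 5 gives a Markov example in which their bound exceeds the true cost by nearly a factor of $n$.

Comparisons can also be chained along a graph [Di Castro et al., 2011] or treated as linear measurements. The linear-bandit method of Fiez et al. [2019] then pays a factor $\log n$ and a factor for the number of gap scales. Katz-Samuels et al. [2020] replace the first by a Gaussian width, which can be as large. Maiti et al. [2026] study worst-case gains from adaptivity in linear bandits, and Eldowa et al. [2026] bound regret under two-point feedback on a given tree. Optimality as $\alpha\to0$ on a fixed problem [Garivier and Kaufmann, 2016] does not address large $n$ at a fixed confidence level.

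*Our central contribution is a procedure that matches a lower bound instance by instance, with no factor $\log n$, for every attractive GMRF noise as defined in Section 2.1.* The lower bound allows any use of CRN. The bounds differ by an additive term linear in $n$ and by an iterated logarithm that cannot be removed. We know of no earlier result of this kind for correlated sampling.

A second contribution is structural. Under the Markov assumption, trees of pairwise comparisons are as efficient as arbitrary CRN designs, up to a constant. As a result, the cost of an instance is a sum over its near-optimal sets.

A third contribution addresses the goal of not simulating every solution. For Lipschitz objectives and a doubling noise metric, the term in $n$ disappears.

Section 2 gives the framework and the lower bound. Section 3 presents a solution-level algorithm, and Section 4 builds the multiresolution algorithm on it. Section 5 contains examples and Section 6 a summary. Proofs are in the appendices.

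## 2 A Framework for DOvS with CRN

### 2.1 The Simulation Model

We minimize $y$ over a set $\mathcal X$ of $n\ge2$ solutions, and $x^*$ denotes a minimizer. A *run* of solution $x$ with random number seed $j$ returns

$$Y_j(x)=y(x)+\epsilon_j(x),$$

where the vectors $\epsilon_1,\epsilon_2,\ldots$ are i.i.d. with mean zero. A procedure chooses the pairs $(x,j)$ sequentially and may return to old seeds. Let $N$ be its total number of runs. A *comparison* of $x$ and $x'$ runs both on a fresh seed and records the difference.

We assume that a metric $v$ on $\mathcal X$ is known such that

$$\operatorname{Var}[Y_j(x)-Y_j(x')]\le v(x,x').\tag{1}$$

Then $\rho=\sqrt v$ is also a metric. Distances, closed balls $B(x,s)$ and Lipschitz constants refer to $\rho$, and $D$ is the diameter of $\mathcal X$.

We call the noise an *attractive GMRF* if $\epsilon_j\sim\mathcal N(0,Q^{-1})$, where $Q$ is positive definite with nonpositive off-diagonal entries and nonnegative row sums. In that case we take equality in (1). The resulting $v$ is an effective resistance, and hence a metric [Lyons and Peres, 2016, Chapter 2]. Examples include independent normal noise, Brownian noise on a line, and the lattice precision matrices $\mathbf Q(\boldsymbol\theta)$ of Salemi et al. [2015] with $\theta_1+\cdots+\theta_d\le1/2$. The graph of $Q$ is unrestricted.

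Fix $\delta>0$, $0<\alpha\le1/8$ and $\Lambda\in[1,\infty]$. A solution is *good* if $y(x)\le y(x^*)+\delta$. A procedure is *valid* if, for every $\Lambda$-Lipschitz objective, it stops almost surely and returns a good solution with probability at least $1-\alpha$. Our main case is $\Lambda=\infty$, which places no restriction on the objective.

Set

$$K=\max\{1,\lceil\log_2(4D/\delta)\rceil\},\qquad \tau_k=2^{K-k}\delta/2,\qquad A_k=\{x:y(x)\le y(x^*)+6\tau_k\}$$

for integers $k\le K$. Constants $C$ may change from line to line and are universal unless stated otherwise. The symbol $\asymp$ means equality up to such constants.

### 2.2 The Complexity of an Instance

A *network* $c$ gives a conductance $c_e\ge0$ to each unordered pair $e=\{x,x'\}$. With $v_e=v(x,x')$, its cost and energy are

$$|c|=\sum_ec_ev_e,\qquad \mathcal E_c(z)=\sum_{\{x,x'\}}c_{xx'}(z(x)-z(x'))^2.$$

Put $a(x)=y(x)-y(x^*)+2\delta$. Let $\mathcal Z$ be the set of $(\Lambda/2)$-Lipschitz functions $z$ such that $|z(x)-z(x^*)|>a(x)$ for some $x$. Define

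$$T_\Lambda(y)=\min\{|c|:\mathcal E_c(z)\ge1\text{ for all }z\in\mathcal Z\},\qquad T(y)=T_\infty(y).\tag{2}$$

For $\Lambda=\infty$, the constraint says that the effective resistance between $x$ and $x^*$ is at most $a(x)^2$ for every $x$. An average of $c_ev_e$ comparisons on $e$ has variance at most $1/c_e$. So $T(y)$ is the number of comparisons that an analyst who already knew $y$ would allocate to estimate each gap, taken by itself, with standard error $a(x)$.

**Theorem 1.** *Let $y$ be $(\Lambda/2)$-Lipschitz, and put $\ell=\log(1/(4\alpha))$.*

*(a) If the noise is an attractive GMRF, every valid procedure has $\mathrm E_yN\ge\ell\,T_\Lambda(y)$. If $\Lambda=\infty$, also $\mathrm E_yN\ge(1-\alpha)n-1$.*

*(b) For every metric $v$ there is a Gaussian noise satisfying (1), possibly depending on $y$, under which every valid procedure has $\mathrm E_yN\ge\ell\,T_\Lambda(y)/4$.*

### 2.3 Comparison Trees

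A *comparison tree* is a finite rooted tree whose nodes are labeled by solutions, with repetition allowed, and whose edges have resistances $r_e>0$. Its cost is $\sum_ev_e/r_e$, where $v_e$ is evaluated at the labels of the endpoints. The height of a node is the total resistance between it and the root. The height of the tree is the largest height of a node. A tree *for* $S\subseteq\mathcal X$ has a designated node labeled $x$ for each $x\in S$.

Let $H_o(S)$ be the least cost of a tree for $S$ with root label $o$ and height at most 1, and let $H(S)=\max_{o\in S}H_o(S)$. Both increase with $S$. An optimal tree exists and has at most $2|S|$ edges (Lemma 1). If $o\in S$, we take the root as its designated node.

**Theorem 2.** *For every metric $v$ and every $y$,*

$$T(y)\asymp\sum_{k\le K}\frac{H(A_k)}{\tau_k^2}.$$

Thus an analyst who knows $y$ gains only a constant factor by planning all scales together. It remains to find the sets $A_k$ accurately enough without paying for simultaneous inference.

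## 3 A Solution-Level Algorithm

Take a tree for $S$ of height at most 1, with root label $o$, and a tolerance $\tau>0$. Contract any edge with $v_e=0$. Comparisons summed along the path to $x$ estimate $y(x)-y(o)$, as in multilevel Monte Carlo [Giles, 2008].

Let $m_e=\lceil10^5v_e/(r_e\tau^2)\rceil$ and $M=\sum_em_e$. For $j\ge0$, *batch* $(e,j)$ consists of $8^jm_e$ comparisons on $e$, taken as child minus parent. Let $\bar D_{e,j}$ be its mean. If the path from the root to $x$ is $e_1,\ldots,e_p$, define

$$U(x)=\max\Big\{\sum_{i}\bar D_{e_i,j_i}:\ j_1\le\cdots\le j_p,\text{ all batches }(e_i,j_i)\text{ complete}\Big\}.$$

**BASIC**

0. If the tree has no edges, return its only solution. Otherwise complete batch $(e,0)$ for every edge.
1. Repeat $M$ times:
   - (a) Let $\tilde x$ minimize $U$ over $S$.
   - (b) Draw $j\ge1$ with probability $2^{-j}$.
   - (c) Among the edges on the path to $\tilde x$ whose batch $j$ is incomplete, take the one farthest from the root, if there is one. Add one comparison to that batch.
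2. Return the $\tilde x$ of a uniformly chosen repetition.

Like the greedy procedures of Li et al. [2025], BASIC works on the apparent best solution. It repairs a path from the bottom up, which preserves estimates that many solutions share.

**Proposition 1.** *Assume (1). Let a tree for $S$ have root label $o$, height at most 1, cost $W$ and $q$ edges, and let $0<\beta\le1/2$. Each of the following tasks can be done in at most $C(W/\tau^2+q)\log(1/\beta)$ expected runs.*

- *ESTIMATE: produce $\hat y$ with $\Pr\{|\hat y(x)-y(x)+y(o)|>\tau\}\le\beta$ for each $x\in S$.*
- *SELECT: produce $\hat x\in S$ with $\Pr\{y(\hat x)>\min_Sy+\tau\}\le\beta$.*

## 4 The Multiresolution Algorithm

### 4.1 Screening Regions

Discarding inferior solutions one at a time can leave the cost almost unchanged, because a few scattered survivors may still require most of the tree. We therefore discard whole regions. The regions of Salemi et al. [2015] are fixed in advance and judged by their averages. Ours are read from an optimal tree and judged by their best members.

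In a tree of height at most 1, call a node *upper* if its height is at most $3/4$. A *gate* is an edge from an upper node to a node that is not upper. The solutions designated in the subtree below a gate form a *region*.

**SCREEN**$(S,\tau,\beta,\eta)$

0. Choose $o\in S$ by SELECT on an optimal tree rooted in $S$, with tolerance $\tau$ and error probability $\eta/8$. Let $m$ be the least integer with $0.9^m\le\eta/8$, and let $\beta'=\min\{\beta/(2m),1/200\}$.
1. Repeat $m$ times, with tolerance $\tau$ and error probability $\beta'$ in each call:
   - (a) Take an optimal tree with root label $o$ for the current set.
   - (b) In each region $u$, apply SELECT to the subtree below the gate to obtain $\hat x_u$.
   - (c) Apply ESTIMATE to the whole tree. Discard each region with $\hat y(\hat x_u)>3\tau$.
2. Return the remaining set $S'$.

Every call uses fresh seeds. The solution $o$ is never discarded.

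**Proposition 2.** *Assume (1), let $0<\beta,\eta\le1/2$, and put $A=\{x\in S:y(x)\le\min_Sy+5\tau\}$. Each fixed $x\in S$ with $y(x)\le\min_Sy+\tau$ belongs to $S'$ with probability at least $1-\beta$, and*

$$\mathrm EH(S')\le\eta H(S)+3840\,H(A).$$

*SCREEN uses at most $C_\eta(H(S)/\tau^2+|S|-1)\log(1/\beta)$ expected runs, where $C_\eta$ depends only on $\eta$.*

### 4.2 Outline

To avoid revisiting every solution at every scale, we group nearby solutions into cells. Let $d_k=\tau_k/2$ if $\Lambda=\infty$, and $d_k=\tau_k/(2\Lambda)$ otherwise. Choose nested sets $V_0\subseteq\cdots\subseteq V_K$, where $V_k$ is maximal among sets with pairwise distances greater than $d_k$. Put $V_{K+1}=\mathcal X$.

Give each point of $V_{k+1}$ a parent in $V_k$ within distance $d_k$, namely itself if it lies in $V_k$. The descendants in $\mathcal X$ of a *center* $w\in V_k$ form a level-$k$ *cell*, which is contained in $B(w,2d_k)$. The children of a cell are the level-$(k+1)$ cells inside it.

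**MR**$(\alpha)$

0. Set $\beta=\alpha/(2K+2)$ and give every cell a representative.
   - If $\Lambda<\infty$, use its center. This needs no simulation.
   - If $\Lambda=\infty$, work up from the singleton cells. At level $k$, choose among the children's representatives by SELECT, with tolerance $\tau_k/2$ and error probability $\beta$. Use a star with unit resistances rooted at one of them.
1. Let $P_0$ be the set of representatives of the level-0 cells.
2. For $k=0,\ldots,K-1$, compute $P_k'=\text{SCREEN}(P_k,\tau_k,\beta,\eta)$. Let $P_{k+1}$ be the representatives of the children of the cells represented in $P'_k$.
3. Return the result of SELECT on an optimal tree for $P_K$ rooted in $P_K$, with tolerance $\tau_K$ and error probability $\beta$.

The constant $\eta$ is fixed in Appendix D. The phases follow the pattern of exponential-gap elimination [Karnin et al., 2013], and the refinement of cells follows the zooming idea of Kleinberg et al. [2008].

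If MR mistakenly discards $x^*$, the remaining problem may be expensive. We control this by interleaving, as in Chen and Li [2015]. Procedure **MR\*** runs independent copies MR$(2^{-i}\alpha)$ for $i\ge1$. Copy $i$ receives the runs whose index is an odd multiple of $2^{i-1}$, and the first copy to stop supplies the answer.

### 4.3 Guarantee and Simulation Effort

We say that $\rho$ has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half its radius.

**Theorem 3.** *Assume (1) for a known metric $v$. The noise need not be Gaussian.*

*(a) If $\Lambda=\infty$, then MR\* is valid, and for every $y$,*

$$\mathrm E_yN\le C\,(T(y)+n)\log(K/\alpha).$$

*(b) If $\Lambda<\infty$ and $\rho$ has doubling constant $\lambda$, then MR\* is valid, and for every $\Lambda$-Lipschitz $y$,*

$$\mathrm E_yN\le C_{\lambda,\Lambda}\,(T_\Lambda(y)+K)\log(K/\alpha),$$

*where $C_{\lambda,\Lambda}$ depends only on $\lambda$ and $\Lambda$.*

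Since $\ell\ge\frac13\log(1/\alpha)$, Theorems 1 and 3 give the following.

**Corollary 1.** *Let the noise be an attractive GMRF and let $\Lambda=\infty$. Let $N^*(y)$ be the infimum of $\mathrm E_yN$ over all valid procedures, taken separately for each $y$. Then MR\* has $\mathrm E_yN\le C\log(K/\alpha)N^*(y)$ for every $y$. If $T(y)\ge n$, then*

$$\mathrm E_yN\le C\Big(1+\frac{\log K}{\log(1/\alpha)}\Big)N^*(y).$$

*If also $\alpha\le1/K$, then $\mathrm E_yN\asymp N^*(y)\asymp T(y)\log(1/\alpha)$.*

The term $\log K$ in Theorem 3(a) is unavoidable even for two solutions. This phenomenon is due to Farrell [1964], and Appendix A verifies it in our setting.

Remark: When $\Lambda=\infty$, an attractive GMRF need not be known in advance. Run all solutions on $O(\log(n/\alpha))$ common seeds. By chi-squared tail bounds, with probability at least $1-\alpha$ twice the sample variance of every difference lies between $v$ and $4v$. Because $v$ is a metric, so does the shortest-path metric generated by these numbers. Using it in MR\* gives total error probability at most $2\alpha$. The bound of Theorem 3(a) holds for the remaining runs, conditional on a successful pilot.

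## 5 Examples

### 5.1 Independent Sampling

Let the noise be independent with variance $\sigma^2$. A star centered at $x^*$ gives $T(y)\le2\sigma^2\sum_{x\ne x^*}a(x)^{-2}$. Functions $z$ supported at one point force $\sum_{x'}c_{xx'}\ge a(x)^{-2}$ for $x\neq x^*$, so $T(y)$ is at least half of that bound. We recover the familiar sum of inverse squared gaps.

### 5.2 Brownian Noise

Let $\mathcal X=\{1/n,\ldots,1\}$, and let $\epsilon_j$ be standard Brownian motion, so that $v(x,x')=|x-x'|$. A set $S$ of $m\ge2$ consecutive points satisfies

$$H(S)\asymp(m/n)\log^2m.\tag{3}$$

For the upper bound, bisect $S$ over $L=\lceil\log_2m\rceil$ levels, label each block by its left endpoint, and use resistances $1/L$. The values $v_e$ in one level sum to at most $m/n$. Lemma 1(ii) accounts for the choice of root.

For the lower bound, view an optimal tree as a network $c$ with conductances $1/r_e$. For $b/n\in S$ put $z_b(i/n)=\log(1+|i-b|)$. Cauchy–Schwarz along paths gives $\mathcal E_c(z_b)\ge\frac14\log^2((m+1)/2)$. With $t=|i-i'|$,

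$$\sum_b(z_b(i/n)-z_b(i'/n))^2\le4\sum_{k\ge1}\log^2(1+t/k)\le Ct.$$

Hence $\sum_b\mathcal E_c(z_b)\le Cn|c|$, which proves (3).

*Slippage configuration.* Let one solution be $2\delta$ better than all the others, which are tied. Then Theorem 2 gives $T(y)\asymp\delta^{-2}\log^2n$. The sum of pairwise costs in Saad et al. [2023] is at least of order $n\delta^{-2}$.

*Quadratic objective.* Let $y(x)=(x-x^*)^2$ and $n^{-2}\le\delta\le1$. Theorem 2 and (3) give

$$T(y)\asymp\delta^{-3/2}\log^2(2n\sqrt\delta),$$

compared with $n\delta^{-3/2}$ for independent noise of unit variance.

Now take $\Lambda=4$. If $n\ge16/\delta^2$, choose a regular subgrid through $x^*$ with spacing between $\delta^2/32$ and $\delta^2/16$. Rounding $x$ toward $x^*$ onto the subgrid changes any $z\in\mathcal Z$ by at most $\delta/2\le a(x)/4$ and does not increase $a$. So $T_4(y)$ is at most $16/9$ times the value of $T$ on the subgrid. For smaller $n$, use $T_4\le T$. In both cases $T_4(y)\le C\delta^{-3/2}\log^2(2/\delta)$. By Theorem 3(b), the expected number of runs stays bounded as $n\to\infty$.

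## 6 Summary

For attractive GMRF noise, the network problem (2) gives the cost of a selection guarantee on each instance, up to the additive term and iterated logarithm in Theorem 3. One procedure attains this cost, and its guarantee needs only variance bounds. We have not optimized the constants. SCREEN uses exactly optimal trees, for which we give no polynomial-time construction. We also do not claim instance-wise optimality for general covariance matrices.

# Appendix

## A Lower Bounds

*Proof of Theorem 1.* We begin with the usual change of measure [Kaufmann et al., 2016]. Let the noise be $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and assume $\mathrm E_yN<\infty$. Let $S_j$ be the set of solutions run on seed $j$, and put

$$J=\mathrm E_y\sum_j(\Sigma_{S_j})^{-1},$$

where each inverse of a principal submatrix is padded with zeros. Then $\operatorname{tr}(J\Sigma)\le\mathrm E_yN$.

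Consider a run of $x$ on a seed already used for the set $S$. Its conditional Kullback–Leibler divergence between the objectives $y$ and $y\pm z$ is $\frac12z^\top(\Sigma_{S\cup\{x\}}^{-1}-\Sigma_S^{-1})z$. These terms telescope, so the divergence of the whole experiment is $\frac12z^\top Jz$ for either sign.

Suppose $w$ is good for both $y+z$ and $y-z$. Then, for every $x$,

$$y(w)+z(w)\le y(x)+z(x)+\delta,\qquad y(w)-z(w)\le y(x^*)-z(x^*)+\delta.$$

Adding and using $y(w)\ge y(x^*)$ gives $z(x^*)-z(x)\le a(x)$. By symmetry, $|z(x)-z(x^*)|\le a(x)$.

So if $z\in\mathcal Z$, the objectives $y\pm z$ are $\Lambda$-Lipschitz and have disjoint sets of good solutions. One of these sets contains the output with probability at most $1/2$ under $y$, and with probability at least $1-\alpha$ under its own objective. The data-processing inequality gives

$$z^\top Jz\ge\log\frac1{4\alpha(1-\alpha)}\ge\ell\qquad(z\in\mathcal Z).\tag{4}$$

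(a) Eliminating an index $k$ from $Q$ replaces $Q_{ii'}$ by $Q_{ii'}-Q_{ik}Q_{ki'}/Q_{kk}$, and the row sum $s_i$ by $s_i-Q_{ik}s_k/Q_{kk}$. Both sign conditions are preserved. They therefore hold for every $\Sigma_S^{-1}$, and hence for $J$. Thus

$$z^\top Jz=\mathcal E_{c'}(z)+\sum_x\kappa_xz(x)^2$$

with $c',\kappa\ge0$. Minimizing over constant shifts of $z$ gives $\mathcal E_c(z)$, where $c_{xx'}=c'_{xx'}+\kappa_x\kappa_{x'}/\sum_w\kappa_w$, or $c=c'$ if $\kappa=0$.

The set $\mathcal Z$ is invariant under these shifts, so by (4) the network $c/\ell$ is feasible in (2). Therefore

$$\ell\,T_\Lambda(y)\le|c|=\mathrm E\,\mathcal E_c(\epsilon_1)\le\mathrm E\,\epsilon_1^\top J\epsilon_1=\operatorname{tr}(J\Sigma)\le\mathrm E_yN.$$

If $\Lambda=\infty$, lower $y(x)$ until $x$ is the only good solution. The probability that $x$ is neither run nor returned does not change, so it is at most $\alpha$. Summing over $x$ gives the second bound.

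(b) Assume $T_\Lambda=T_\Lambda(y)>0$. For $z\in\mathcal Z$, let $u(z)$ have coordinates $(z(x)-z(x'))^2/v(x,x')$. Normalizing $(c_ev_e)$ to a probability vector $p$ and applying the minimax theorem,

$$1/T_\Lambda=\max_p\inf_{z\in\mathcal Z}\langle p,u(z)\rangle=\inf_{u\in\operatorname{conv}u(\mathcal Z)}\max_eu_e.$$

So there is a finitely supported random $Z\in\mathcal Z$ with $\mathrm E(Z(x)-Z(x'))^2\le2v(x,x')/T_\Lambda$ for all pairs. The covariance matrix

$$\Sigma=\tfrac14T_\Lambda\,\mathrm EZZ^\top+\tfrac14(\min_ev_e)I$$

satisfies (1). By (4), $\mathrm E_yN\ge\operatorname{tr}(J\Sigma)\ge\ell\,T_\Lambda/4$. □

*The term $\log K$.* We follow the argument of Chen and Li [2015]. Take two solutions with independent standard normal noise and means $(0,\Delta)$. For $\Delta\in[2\delta,1]$ we have $T(y)+n\le4/\Delta^2$. Suppose a valid procedure has $\mathrm E_\Delta N\le\kappa/\Delta^2$ throughout this range, with $\kappa\ge1$.

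Let $F_\Delta=\{1/(64\Delta^2)<N\le4\kappa/\Delta^2\}$. By Pinsker's inequality, the laws of the first $\lfloor1/(64\Delta^2)\rfloor$ runs under $\Delta$ and $-\Delta$ are within $1/8$ in total variation. Validity then bounds the probability of stopping that early by $3/8$. With Markov's inequality, $\Pr_\Delta(F_\Delta)\ge3/8$.

The divergence from $\Delta$ to $0$ is at most $\kappa/2$, so data processing gives $\Pr_0(F_\Delta)\ge e^{-4\kappa}$. These events are disjoint along a geometric sequence of gaps with ratio $16\sqrt\kappa$. Hence $\log(1/(2\delta))\le e^{4\kappa}\log(16\sqrt\kappa)$, and $\kappa$ is at least of order $\log K$ as $\delta\to0$.

## B From Networks to Trees

**Lemma 1.** *Let $S$ and $P$ be nonempty sets of solutions.*

*(i) $H_o(S)$ is attained by a tree with at most $2|S|$ edges.*

*(ii) $H(S)\le4H_o(S)$ for every $o\in\mathcal X$.*

*For (iii) and (iv), let a tree have cost $W$ and height at most $h$.*

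*(iii) If all but $\nu$ points of $P$ are labels, and the rest are within distance $s$ of labels, then $H(P)\le8(hW+\nu s^2)$.*

*(iv) If $P$ consists of labels at pairwise distances at least $s$, then $|P|\le1+2hW/s^2$.*

*Proof.* (i) Contract edges with $v_e=0$ and delete undesignated leaves. At an undesignated nonroot node with one child, merge the two edges and add their resistances. By the triangle inequality, these operations increase neither cost nor height. When none applies, at most $2|S|$ edges remain. There are finitely many such labeled trees, and on each the cost diverges as any $r_e\in(0,1]$ tends to zero.

(ii) For $o'\in S$, the path to $o'$ shows that $v(o,o')\le H_o(S)$, since every $r_e\le1$. Halve all resistances and attach a new root $o'$ with resistance $1/2$.

(iii) Multiply the resistances by $1/(2h)$, attach the missing points with resistance $1/2$, and use (ii).

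(iv) If $|P|\ge2$, a tour around the tree gives $|P|s^2\le2\sum_ev_e\le2hW$. □

The next lemma uses the triangle inequality for $v$, and not only for $\rho$. Its choice of centers by mass is in the spirit of majorizing measures [Talagrand, 1990].

**Lemma 2.** *There is a tree with root label $x^*$ and cost at most $CT_\Lambda(y)$ in which each $x$ has a node $u(x)$ of height at most $12a(x)^2$. The label of $u(x)$ is $x$ if $\Lambda=\infty$, and is within distance $Ca(x)$ of $x$ otherwise.*

*Proof.* Let $c$ attain (2), and let $s$ range over the integer powers of 16. Put $\phi(t)=\min\{t^3,t\}$ and $\omega(t)=\min\{t,1/t\}$. Then $\phi(t)=t^2\omega(t)$ and $\phi(t)\omega(t)=\min\{1,t^4\}$. Also $\sum_s\omega(t/s)\le3$ for every $t>0$. Define measures on $\mathcal X$ by

$$\mu_s(w)=\sum_{w'\ne w}c_{ww'}\,\phi(\rho(w,w')/s).$$

They satisfy

$$\sum_ss^2\mu_s(\mathcal X)\le6|c|.\tag{5}$$

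*Step 1: a bound for each solution.* Fix $x$ and a nonempty finite set $I$ of scales $s\le\rho(x,x^*)$. If $\Lambda<\infty$, require also $s\ge4a(x)$. For $\theta_s\ge0$ with $\sum_{s\in I}\theta_s=2a(x)$, put

$$z(w)=\sum_{s\in I}\theta_s\big(1-v(x,w)/s^2\big)_+.$$

Then $z(x)-z(x^*)=2a(x)$. Since $v$ is a metric, the term of scale $s$ changes by at most $\theta_s\min\{1,\rho(w,w')^2/s^2\}$ between $w$ and $w'$. It does not change unless one of them lies in $B(x,s)$. When $\Lambda<\infty$, it follows that $z$ has Lipschitz constant at most $\sum_s\theta_s/s\le1/2$.

Thus $z\in\mathcal Z$ in both cases. Cauchy–Schwarz with weights $\omega$ gives

$$1\le\mathcal E_c(z)\le3\sum_{s\in I}\theta_s^2\,\mu_s(B(x,s)).$$

Putting all the weight on one scale shows that each of these masses is positive. Taking $\theta_s$ inversely proportional to the mass yields

$$\sum_{s\in I}\frac1{\mu_s(B(x,s))}\le12a(x)^2.\tag{6}$$

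*Step 2: centers.* For each $s$, scan $\mathcal X$ in decreasing order of $\mu_s(B(w,2s))$. Make $w$ a center if no earlier center is within distance $4s$, and set $\pi_s(w)=w$. Otherwise let $\pi_s(w)$ be such an earlier center. The balls of radius $2s$ about the centers are disjoint, and

$$\mu_s(B(\pi_s(w),2s))\ge\mu_s(B(w,2s)).$$

Choose a scale $s_0\le\delta$ such that $6s_0$ is less than every positive distance. Set $x_{s_0}=x$, and $x_s=\pi_s(x_{s/16})$ for $s>s_0$. Summing a geometric series gives $\rho(x,x_s)\le5s$. Hence $B(x,s)\subseteq B(x_{s/16},2s)$ for $s>s_0$, and for all $s\ge s_0$,

$$\mu_s(B(x_s,2s))\ge\mu_s(B(x,s)).\tag{7}$$

*Step 3: the tree.* For a center $w$ at scale $s\ge s_0$, call $(s,w)$ *live* if $\rho(w,x^*)\ge6s$. A live node has label $w$. Its parent is $(16s,\pi_{16s}(w))$ if that pair is live, and the root otherwise. In either case the two labels are within distance $160s$. Give the edge resistance $1/\mu_s(B(w,2s))$.

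For each $x$, take $s=s_0$ if $\Lambda=\infty$, and the least scale $s\ge4a(x)$ otherwise. Let $u(x)$ be $(s,x_s)$ if it is live, and the root if not. When $\Lambda=\infty$, its label is $x$. Otherwise its label is within $11s\le704a(x)$ of $x$. Keep only the paths from the root to these nodes.

Each nonroot node on the path to $u(x)$ is a live pair $(s,x_s)$, so $\rho(x,x^*)\ge s$. By (6) and (7), the resistances on that path are finite and sum to at most $12a(x)^2$. By disjointness of the balls and (5), the cost is at most $6\cdot160^2|c|$. □

**Lemma 3.** *There are trees $\mathcal T_k$, $k\le K$, with heights at most $C\tau_k^2$ and costs $W_k$ such that $\sum_kW_k\le CT_\Lambda(y)$. Each $x\in A_k$ is a label of $\mathcal T_k$ if $\Lambda=\infty$, and is within distance $C_0\tau_k$ of a label otherwise, where $C_0$ is universal.*

*Proof.* Note that $a(x)\le10\tau_k$ on $A_k$. In the tree of Lemma 2, let $k(e)$ be the largest $k\le K$ such that $e$ lies on the path to $u(x)$ for some $x\in A_k$. Let $\mathcal T_k$ consist of the root and the edges with $k(e)\ge k$, with resistances $2^{k(e)-k}r_e$. Then

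$$\sum_kW_k=\sum_e\frac{v_e}{r_e}\sum_{k\le k(e)}2^{k-k(e)}\le CT_\Lambda(y).$$

On any path from the root, consider the edges with $k(e)=j$. The deepest lies on the path to some $u(x')$ with $x'\in A_j$, so they all do. Their original resistances therefore sum to at most $1200\tau_j^2$. The height of $\mathcal T_k$ is at most $1200\sum_{j\ge k}2^{j-k}\tau_j^2\le2400\tau_k^2$. □

*Proof of Theorem 2.* Lemmas 3 and 1(iii) give $H(A_k)\le C\tau_k^2W_k$, so the sum is at most $CT(y)$.

Conversely, take an optimal tree for each $A_k$ with root label $x^*$, and multiply its resistances by $\tau_k^2$. Superpose these trees as a network with conductances $1/r_e$. Its cost is at most $\sum_kH(A_k)/\tau_k^2$. For any $x$, the largest $k$ with $x\in A_k$ satisfies $\tau_k\le a(x)$. Cauchy–Schwarz along the path to $x$ in the $k$th tree gives $(z(x)-z(x^*))^2\le a(x)^2\mathcal E_c(z)$. So the network is feasible in (2). □

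## C Analysis of SELECT and SCREEN

**Lemma 4.** *BASIC uses at most $4M$ runs. With probability at least $0.99$, it returns a solution within $\tau$ of $\min_Sy$.*

*Proof.* The bound on runs is immediate. Draw the outcomes of all batches in advance. The errors $\xi_{e,j}$ of their means are independent and centered, with variance at most $10^{-5}8^{-j}r_e\tau^2$. Put $b_j=2^{-j}\tau/6$, so that $\sum_{j\ge0}b_j=\tau/3$. Along any fixed downward path, Kolmogorov's inequality gives

$$\Pr\{\text{some partial sum of the }\xi_{e,j}\text{ exceeds }b_j\text{ in absolute value}\}\le36\cdot10^{-5}2^{-j}.\tag{8}$$

*The best solution.* Let $x^\circ$ minimize $y$ on $S$. Let $F$ be the event that the exceedance in (8) occurs for no $j$ on the path to $x^\circ$. Then $\Pr(F^c)\le0.00072$. A nondecreasing sequence uses each $j$ on an interval of the path, and a sum over an interval is a difference of two partial sums. So on $F$, at all times,

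$$U(x^\circ)\le y(x^\circ)-y(o)+2\tau/3.\tag{9}$$

*The other solutions.* We define integers $g(e)$, used only in the analysis. Walk down from the root carrying an index $j$ and a running sum, both initially zero. At edge $e$, if adding $\xi_{e,j}$ leaves the sum at least $-b_j$, add it and set $g(e)=j$. Otherwise increase $j$ by one, reset the sum to zero, and try $e$ again.

On the path to $e$, the edge at which index $j$ starts is determined by the errors with smaller indices. Conditioning successively and using (8),

$$\Pr\{g(e)\ge j\}\le(36\cdot10^{-5})^j.$$

Thus $g$ is almost surely finite. It is nondecreasing along paths, and $\sum\xi_{e,g(e)}\ge-\tau/3$ on every path from the root. If all batches $(e,g(e))$ on the path to $x$ are complete, it follows that

$$U(x)\ge y(x)-y(o)-\tau/3.\tag{10}$$

*Counting repetitions.* Call a repetition *bad* if $y(\tilde x)>y(x^\circ)+\tau$. Define

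$$\Phi=\sum_e\sum_{j=1}^{g(e)}2^j\cdot(\text{number of comparisons missing from batch }(e,j)).$$

It is nonnegative and never increases. Initially $\mathrm E\Phi\le M\sum_{j\ge1}(16\cdot36\cdot10^{-5})^j<0.006M$.

Condition on all batch outcomes, and suppose $F$ holds. In a bad repetition, (9) and (10) imply that some batch $(e,j)$ on the path to $\tilde x$, with $j=g(e)\ge1$, is incomplete. This $j$ is drawn with probability $2^{-j}$. The edge $e'$ then sampled is $e$ or lies below it, so $g(e')\ge j$ and $\Phi$ falls by $2^j$.

Each bad repetition thus lowers $\Phi$ by at least 1 in conditional expectation. The expected number of bad repetitions on $F$ is therefore at most $0.006M$, and the failure probability is at most $0.006+0.00072$. □

*Proof of Proposition 1.* Note that $M\le10^5W/\tau^2+q$. A path sum of fresh batches $(e,0)$ has variance at most $10^{-5}\tau^2$. For ESTIMATE, take the median of $O(\log(1/\beta))$ independent copies for each $x$, and apply the inequalities of Chebyshev and Hoeffding.

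For SELECT, use tolerance $\tau'=\tau/4$ throughout. An *attempt* obtains a candidate $w$ from BASIC and subjects it to $O(\log(1/\beta))$ independent challenges. A challenge obtains $w'$ from BASIC, estimates $y(w)-y(w')$ from fresh batches, and succeeds if the estimate exceeds $2\tau'$.

If $y(w)\le\min_Sy+\tau'$, a challenge succeeds with probability at most $0.01$. If $y(w)>\min_Sy+4\tau'$, it succeeds with probability at least $0.98$. Accept $w$ if fewer than half of the challenges succeed, and repeat attempts until one accepts. By Hoeffding's inequality, an attempt accepts with probability at least $1/2$, and accepts a candidate of the second kind with probability at most $\beta/2$. The expected number of attempts is at most two, so the error probability is at most $\beta$. □

*Proof of Proposition 2.* If $|S|=1$, no runs are needed. Otherwise the bound on runs follows from Proposition 1, because the subtrees of the regions are disjoint and each optimal tree has cost at most $H(S)$ and at most $2|S|$ edges.

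If $y(x)\le\min_Sy+\tau$, then $y(x)\le y(o)+\tau$. In one repetition, the region of $x$ is discarded only if its SELECT call fails or the estimate at $\hat x_u$ errs by more than $\tau$. So $x$ is lost with total probability at most $2m\beta'\le\beta$.

Now condition on $o$, and put $A_o=\{x\in S:y(x)\le y(o)+4\tau\}$. Consider a repetition that takes the set $R$ to $R'$. Let $w_u$ be the cost of the gate of region $u$ together with the subtree below it.

*The cost of the survivors.* Delete the discarded regions. Multiply the resistances between upper nodes by $7/6$ and all others by $1/8$. Heights are then at most $7/8+1/8$, so

$$H_o(R')\le\tfrac67H_o(R)+8\sum_{u\text{ kept}}w_u.\tag{11}$$

*The cost of the regions that meet $A_o$.* Let $w$ be the sum of $w_u$ over these regions. We build another tree for $R$.

1. Remove these regions with their gates.
2. Attach at the root an optimal tree for $A_o$ with root label $o$, with its resistances multiplied by $1/4$.
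3. In each removed region choose $x_u\in A_o$. Multiply the resistances of its subtree by $3/2$, and identify its node for $x_u$ with the node for $x_u$ in the attached tree.

Any two nodes of a removed subtree were joined by a path of resistance at most $1/2$. The new heights are therefore at most $\frac14+\frac32\cdot\frac12=1$. The new cost is at most $H_o(R)-w+4H_o(A_o)+\frac23w$. The original tree was optimal, so

$$w\le12H_o(A_o).\tag{12}$$

*Contraction.* A region disjoint from $A_o$ is kept only if the estimate at $\hat x_u$ errs by more than $\tau$, which has probability at most $1/200$. By (11) and (12),

$$\mathrm E[H_o(R')\mid o,R]\le0.9H_o(R)+96H_o(A_o).$$

After $m$ repetitions, $\mathrm E[H_o(S')\mid o]\le\frac\eta8H(S)+960H_o(A_o)$.

With probability at least $1-\eta/8$, we have $y(o)\le\min_Sy+\tau$. Then $o\in A_o\subseteq A$, so $H_o(A_o)\le H(A)$. Otherwise we use $H_o(S')\le H(S)$. Lemma 1(ii) completes the proof. □

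## D Proof of Theorem 3

We first analyze MR$(\alpha)$.

*Validity.* Let $G_0$ be the event that, for every $k=0,\ldots,K$, the representative of the level-$k$ cell of $x^*$ has value at most $y(x^*)+\tau_k$. If $\Lambda<\infty$, this always holds, since $2d_k\Lambda=\tau_k$. If $\Lambda=\infty$, it holds when the $K+1$ SELECT calls for those cells succeed, since $\sum_{j\ge k}\tau_j/2\le\tau_k$.

Let $G_k$ be the event that $G_0$ holds and the level-$k$ cell of $x^*$ is represented in $P_k$. It is determined before phase $k$. Proposition 2 gives $\Pr(G_k\setminus G_{k+1})\le\beta$. On $G_K$, a successful final call returns a solution within $2\tau_K=\delta$ of $y(x^*)$. So both the error probability and $\Pr(G_K^c)$ are at most $(2K+2)\beta=\alpha$. Each call has finite expected length, so MR stops almost surely.

*A recursion for the effort.* Put $h_k=\mathrm E[H(P_k)\mathbf 1_{G_k}]/\tau_k^2$. Let $N'$ count the runs after Step 0. By Propositions 1 and 2,

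$$\mathrm E[N'\mathbf 1_{G_K}]\le C_\eta\log(K/\alpha)\sum_{k=0}^K\Big(h_k+\mathrm E[(|P_k|-1)\mathbf 1_{G_k}]\Big).\tag{13}$$

On $G_k$, the set $A$ of Proposition 2 lies in $P_k\cap A_k$. Hence, on $G_k$,

$$\mathrm E[H(P_k')\mid\text{past}]\le\eta H(P_k)+3840H(P_k\cap A_k).\tag{14}$$

The representative of a cell also represents one of its children. So $P_{k+1}$ consists of $P_k'$ and some number $\nu_k$ of further points, each within $4d_k\le2\tau_k$ of $P_k'$. By Lemma 1(iii),

$$H(P_{k+1})/\tau_{k+1}^2\le32H(P_k')/\tau_k^2+128\nu_k.\tag{15}$$

*Case (a): $\Lambda=\infty$.* Take $\eta=1/64$. We have $\nu_k\le|V_{k+1}\setminus V_k|$ and $H(A_k)\le C\tau_k^2W_k$, with $W_k$ from Lemma 3. Also $h_0=0$, because $d_0\ge D$ makes $P_0$ a singleton. By (14) and (15),

$$h_{k+1}\le\tfrac12h_k+C\big(W_k+|V_{k+1}\setminus V_k|\big).$$

Therefore $\sum_kh_k\le C(T(y)+n)$.

To bound $|P_k|$, put $V_j=\emptyset$ for $j<0$. Centers that lie in $V_{k-3}$ are more than $8d_k$ apart, so the representatives of their level-$k$ cells are more than $4d_k$ apart. Lemma 1(iv) gives

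$$|P_k|-1\le|V_k\setminus V_{k-3}|+CH(P_k)/\tau_k^2,$$

and $\sum_k|V_k\setminus V_{k-3}|\le3n$.

In Step 0, a level-$k$ cell with $q+1$ children uses a star with $q$ edges and cost at most $16qd_k^2$. Its SELECT call takes at most $Cq\log(1/\beta)$ expected runs, and the numbers $q$ sum to $n-1$. Together with (13), this gives

$$\mathrm E[N\mathbf 1_{G_K}]\le C(T(y)+n)\log(K/\alpha).\tag{16}$$

*Case (b): $\Lambda<\infty$.* Constants may now depend on $\lambda$ and $\Lambda$. Since $P_k\subseteq V_k$, Lemma 1(iv) gives

$$|P|\le1+CH(P)/\tau_k^2\qquad\text{for nonempty }P\subseteq P_k.\tag{17}$$

By doubling, each cell of level $k<K$ has at most $C$ children, so $\nu_k\le C|P_k'|$. Then (15) and (17) give

$$H(P_{k+1})/\tau_{k+1}^2\le C_1\big(1+H(P_k')/\tau_k^2\big),$$

where $C_1\ge1$ does not depend on $\eta$. Take $\eta=1/(2C_1)$.

Let $P=P_k\cap A_k$, and let $\tilde P$ be a maximal subset of $P$ with pairwise distances greater than $(2C_0+1)\tau_k$. By doubling, $|P|\le C|\tilde P|$. The labels that Lemma 3 assigns to the points of $\tilde P$ are at least $\tau_k$ apart, so $|\tilde P|\le1+CW_k$ by Lemma 1(iv). Lemma 1(iii) now gives

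$$H(P)/\tau_k^2\le C(W_k+|P|)\le C(1+W_k).$$

By (14), $h_{k+1}\le\frac12h_k+C(1+W_k)$. Doubling gives $|P_0|\le C$, and a star then shows $h_0\le C$. Step 0 uses no runs, so (13) and (17) yield

$$\mathrm E[N\mathbf 1_{G_K}]\le C(T_\Lambda(y)+K)\log(K/\alpha).\tag{18}$$

*Interleaving.* MR\* errs only if some copy, run to completion, would err. This has probability at most $\sum_i2^{-i}\alpha=\alpha$.

Write the right side of (16) or (18) as $L\log(K/\alpha)$. Let $N_i$ be the number of runs of copy $i$, and let $I$ be the first copy for which the event $G_K$ holds. Each copy fails that event with probability at most $1/16$, and MR\* stops within $2^IN_I$ runs. By independence of the copies,

$$\mathrm E_yN\le\sum_{i\ge1}2^i\,16^{-(i-1)}L\log(2^iK/\alpha)\le CL\log(K/\alpha).\qquad\square$$
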